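\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newcommand{\sr}{\mathtt{sr}}
\newcommand{\tg}{\mathtt{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\hb}{\hat\beta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\title{Exact Minimax Risk via Transfer Learning\\ from a Single Ridge Checkpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pretrained model usually reaches its users as a vector of weights, without the data that produced it. We ask how much accuracy this costs in high-dimensional regression. Shabanzadeh, Wu and Mondelli studied ridge pretraining followed by ridge fine-tuning. For commuting power-law covariances, in one regime, they showed that a deterministic equivalent of its risk has the same exponent as the minimax risk with both datasets. We prove optimality of the actual risk, including its leading constant, under a fourth-moment condition. First, one ridge checkpoint, tuned without target information, can be fine-tuned to within a factor $\pi^2+o(1)$ of the joint minimax risk for all covariances and all bounded ellipsoids, with or without model shift. The factor is $1+o(1)$ under broad conditions, which cover every power-law regime with a shared coefficient. Next, in the regime of the earlier work, we compute the exact minimax constant and show that optimally tuned ridge fine-tuning misses it by an explicit factor strictly between $1$ and $4/\pi$. Finally, a learned average of ridge fine-tuned models attains this constant without knowing any parameter of the problem.
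\end{abstract}

\section{Introduction}

Fine-tuning a pretrained model is a standard way to learn in vision and language \citep{yosinski,devlin}, and its benefits follow empirical scaling laws in the amount of data \citep{hernandez}. Two restrictions come with this practice. The party that pretrains does not know the downstream task, and the party that fine-tunes receives only a checkpoint. It is natural to compare the outcome with what could be achieved by a learner who holds both datasets and knows the task.

On the theoretical side, \citet{wu26} determined the minimax rate of such a learner in linear regression. We call its risk the \emph{joint} minimax risk. For power-law spectra, they found the regime in which two datasets give a faster rate than either one. \citet{swm} then considered ridge regression on the source, followed by ridge regression on the target centered at the source estimate. They derived a deterministic equivalent for the risk. Their optimality result (Theorem 3 and Corollary 1 there) says that, in the above regime, this equivalent has the joint minimax exponent, with a source penalty that does not depend on the target. The result assumes commuting covariances and a shared coefficient vector, concerns signals with one prescribed decay, and ignores logarithmic factors. The corresponding claim for the actual ridge risk is left as an expectation. For fine-tuning by one-pass SGD they do control the actual risk, again up to logarithms.

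We show that the optimality of a target-independent checkpoint is a general fact, and that it extends from the exponent to the constant. Our contributions are the following.

\begin{itemize}
\item \textbf{One checkpoint for all targets.} For arbitrary trace-class covariances and any bounded ellipsoid of source and target coefficients, we compare a two-step procedure with the joint minimax risk at every sample size (Theorem~\ref{thm:general}). The ratio of the risks is at most $\pi^2+o(1)$. It tends to one under either of two general conditions (Theorem~\ref{thm:exact}), and in all power-law regimes with a shared coefficient (Corollary~\ref{cor:all}). Here the fine-tuning penalty uses population information.

\item \textbf{Actual risk of ridge fine-tuning.} In the regime of \citet{swm}, their estimator attains the joint minimax rate with no logarithmic loss, for non-commuting covariances and under model shift (Theorem~\ref{thm:rate}). For exact power laws we find the minimax constant and the best constant that this estimator can reach. The two differ (Theorem~\ref{thm:const}).

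\item \textbf{Exact optimality without tuning.} In the same setting, a convex combination of ridge fine-tuned models, with weights fitted on held-out target data, attains the minimax constant (Theorem~\ref{thm:soup}). It uses no knowledge of the covariances, the smoothness or the noise levels.
\end{itemize}

\section{Related Work}

\textbf{Empirical works.} Each of our fine-tuning rules has a counterpart in practice. The Euclidean penalty around pretrained weights is L2-SP \citep{li}. Weighting the penalty by the Fisher information of the source is elastic weight consolidation \citep{ewc}. Averaging the weights of models fine-tuned with different hyperparameters, possibly with learned coefficients, gives the model soups of \citet{soups}. Theorems~\ref{thm:const} and~\ref{thm:soup} exhibit a setting in which a soup is exactly optimal and no single ingredient is.

\textbf{Theoretical works.} \citet{wu22} bound the risk of pretraining and fine-tuning by SGD under covariate shift. \citet{lin} obtain minimax rates for two-step functional regression under model shift. \citet{zhao} show that matrix penalties match the rates of joint training when the covariances commute. In finite dimension, \citet{lei} build linear minimax rules under distribution shift from least-squares statistics and the empirical source covariance. Our fine-tuner never sees that matrix.

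Exact minimax constants over ellipsoids go back to \citet{pinsker}. Versions for a single dataset with random design include \citet{meister} and \citet{lu}. Our proofs also borrow the following ideas. The functional $\cL$ below and the lower bound $\cL/\pi^2$ are due to \citet{wu26}, for a shared coefficient. Choosing a least favorable covariance under random design follows \citet{pwx}. A log-determinant equation like \eqref{eq:mu} appears in the approximate learning curves of \citet{sollich}. Replacing samples by their covariance one at a time is used by \citet{cheng}, and our leave-one-out step is in the spirit of \citet{mourtada}.

\section{Problem Setup}

Covariates take values in $\mathbb R^d$ or $\ell_2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Hilbert--Schmidt norm, and $\|v\|_S^2=v^\top Sv$. There are two independent datasets: $m$ i.i.d.\ samples from the source ($\sr$) and $n$ from the target ($\tg$). For $z\in\{\sr,\tg\}$, the rows of $X_z$ have law $P_z$ with trace-class second moment $\Sigma_z$, and
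\[
y_z=X_z\beta_z+\eps_z,\qquad \eps_z\sim\mathcal N(0,\sigma_z^2I),\qquad \sigma_z>0,
\]
with noise independent of the designs.

\begin{assumption}\label{asm}
There is $\kappa\ge1$ such that $\E_{P_z}(x^\top v)^4\le\kappa\|v\|_{\Sigma_z}^4$ for all $v$ and both $z$.
\end{assumption}

This assumption is in force throughout. It follows from the concentration assumption of \citet{swm}, applied to rank-one matrices.

The pair of coefficients belongs to an ellipsoid
\begin{equation}\label{eq:class}
\Theta=\{(\beta_\sr,\beta_\tg)=(T_\sr u,T_\tg u):\ \|u\|\le1\},
\end{equation}
where $T_\sr,T_\tg$ are bounded operators on a separable Hilbert space. We let $R>0$ be an upper bound on $\|T_\sr\|$. The case $T_\sr=T_\tg$ is a shared coefficient, and other choices describe model shift. The target risk and the joint minimax risk are
\[
\cR(\hb)=\E\|\hb-\beta_\tg\|_{\Sigma_\tg}^2,\qquad \cR^*=\inf_{\hb}\sup_\Theta\cR(\hb).
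\]
The expectation is over designs and noise. The infimum is over all estimators based on both datasets, which may also use $P_z$, $\sigma_z$ and $\Theta$.

In a two-step procedure, the source data enter only through the \emph{checkpoint}
\begin{equation}\label{eq:pre}
\hb_\sr=(X_\sr^\top X_\sr+\lambda_\sr I)^{-1}X_\sr^\top y_\sr,\qquad\lambda_\sr>0.
\end{equation}
The fine-tuning rule of \citet{swm} is
\begin{equation}\label{eq:l2sp}
\hb_{\lambda}=\argmin_\beta\big\{\|X_\tg\beta-y_\tg\|^2+\lambda\|\beta-\hb_\sr\|^2\big\},\qquad \lambda>0.
\end{equation}

\section{Minimax Optimality for General Covariances}

Define the loss and information operators
\[
Q=T_\tg^\top\Sigma_\tg T_\tg,\qquad M_z=\sigma_z^{-2}T_z^\top\Sigma_zT_z,\qquad M=mM_\sr+nM_\tg,
\]
and exclude the trivial case $Q=0$. With $\cA=\{A\succeq0:\Tr A\le1\}$, set
\[
P(A,M)=A^{1/2}(I+A^{1/2}MA^{1/2})^{-1}A^{1/2},\qquad \Phi(A)=\Tr[QP(A,M)],
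\]
\[
\cL=\sup_{A\in\cA}\Phi(A),\qquad \omega=\|Q^{1/2}(I+M)^{-1}Q^{1/2}\|.
\]
The number $\omega$ bounds the contribution of a single direction to $\cL$. Since $M\succeq nQ/\sigma_\tg^2$, we always have $\omega\le\sigma_\tg^2/n$.

We fine-tune with a penalty on the change in source predictions, together with weight decay:
\begin{equation}\label{eq:ft}
\hb_A=T_\tg A^{1/2}\hat v,\qquad
\hat v=\argmin_v\Big\{\frac{\|X_\tg T_\tg A^{1/2}v-y_\tg\|^2}{\sigma_\tg^2}
+\frac{m}{\sigma_\sr^2}\|T_\sr A^{1/2}v-\hb_\sr\|_{\Sigma_\sr}^2+\|v\|^2\Big\}.
\end{equation}
For a trace-class $S\succeq0$, let $\mu_N(S)\in(0,N]$ be the solution of
\begin{equation}\label{eq:mu}
\mu+(\kappa+1)\log\det(I+\mu S)=N.
\end{equation}
It decreases in the eigenvalues of $S$ and satisfies
\begin{equation}\label{eq:mubound}
\mu_N(S)\ge\max\Big\{N-(\kappa+1)\log\det(I+NS),\ \frac{N}{1+(\kappa+1)\Tr S}\Big\}.
\end{equation}
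The effective sample sizes are $\mu_\sr=\mu_m(\Sigma_\sr/\lambda_\sr)$ and $\mu_\tg=\mu_n(M_\tg)$.

\begin{theorem}[Two-step risk and joint minimax risk]\label{thm:general}
Let $m,n\ge1$ and $\rho:=\lambda_\sr R^2/\sigma_\sr^2<1$. There is a deterministic $A_*\in\cA$ such that
\begin{equation}\label{eq:main}
\max\Big\{\frac1{\pi^2},\ 1-9\Big(\frac\omega\cL\Big)^{1/4}\Big\}\cL
\ \le\ \cR^*\ \le\ \sup_\Theta\cR(\hb_{A_*})\ \le\ \alpha\cL,
\qquad
\alpha:=\max\Big\{\frac1{1-\rho},\frac m{\mu_\sr}\Big\}\frac n{\mu_\tg}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:general}, where $A_*$ is defined as the maximizer of a concave function. By \eqref{eq:mubound}, taking $\rho=1/2$ bounds $\alpha$ at all sample sizes in terms of $\kappa$, $R^2\Tr\Sigma_\sr/\sigma_\sr^2$ and $\Tr M_\tg$. The main point, however, is that $\alpha$ can be made to tend to one. In comparison, the upper bound of \citet[Theorem 1]{wu26}, for estimators with access to both datasets, exceeds $\cL$ by a fixed factor that depends on the signal-to-noise ratio.

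Choose the source penalty so that, as $m\to\infty$,
\begin{equation}\label{eq:universal}
\lambda_\sr\to0,\qquad \log\det(I+m\Sigma_\sr/\lambda_\sr)=o(m).
\end{equation}
This condition involves neither the target nor $\Theta$. By dominated convergence, $\log\det(I+xS)=o(x)$ as $x\to\infty$ for every trace-class $S\succeq0$, so any penalty that decreases slowly enough qualifies. If the eigenvalues of $\Sigma_\sr$ are $O(k^{-a})$ with $a>1$, comparison with an integral gives
\begin{equation}\label{eq:logdet}
\log\det(I+x\Sigma_\sr)\lesssim x^{1/a}.
\end{equation}
The single choice $\lambda_\sr=1/\log m$ therefore satisfies \eqref{eq:universal} for every such source.

\begin{theorem}[Exact minimax optimality]\label{thm:exact}
Fix $P_z$ and $\sigma_z$, let $m,n\to\infty$ at arbitrary relative rates, and assume \eqref{eq:universal}. The class $\Theta$ may vary, provided that $R$ and $\|T_\tg\|$ stay bounded. Then $\alpha\to1$, so $\sup_\Theta\cR(\hb_{A_*})\le(\pi^2+o(1))\cR^*$. Moreover,
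\begin{equation}\label{eq:exact}
\sup_\Theta\cR(\hb_{A_*})=(1+o(1))\,\cR^*=(1+o(1))\,\cL
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $n\cR^*\to\infty$;
\item[(b)] $T_\sr=T_\tg$ is fixed and $\Sigma_\tg\preceq C\Sigma_\sr$ for some constant $C$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Case (a) allows any covariance shift and any ellipsoidal model shift. Whenever the joint problem is harder than estimating one parameter from the target sample, replacing the source data by the checkpoint costs nothing to first order.

\begin{remark}[Approximate source covariance]\label{rem:robust}
The fine-tuner may use, in place of $\Sigma_\sr$, any $\Lambda$ with $c\Sigma_\sr\preceq\Lambda\preceq\Sigma_\sr$, where $0<c\le1$. The upper bound in \eqref{eq:main} then becomes $\alpha\cL/c$.
\end{remark}

\section{Scaling Laws for Transfer Learning}

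We first specialize the general result to power laws. We then turn to fine-tuning rules that do not use the covariances at all.

\subsection{Power-law model}

Let $L=\diag(1,2,3,\dots)$ and $a,b>1$. Suppose that, for constants $c,C>0$,
\begin{equation}\label{eq:power}
cL^{-a}\preceq\Sigma_\sr\preceq CL^{-a},\qquad cL^{-b}\preceq\Sigma_\tg\preceq CL^{-b}.
\end{equation}
The covariances need not commute with each other or with $L$. For $s\ge b/2$ and $0\le h\le R$, take
\[
\Theta_h=\big\{\beta_\sr=RL^{b/2-s}u_1,\ \ \beta_\tg=\beta_\sr+hu_2:\ \|u_1\|^2+\|u_2\|^2\le1\big\}.
\]
Thus $\Theta_0$ is the ellipsoid $\sum_kk^{2s-b}\beta_k^2\le R^2$ of \citet{swm}, whose ridge results assume $2s>b$. The shift radius $h$ may depend on $n$, and all other parameters are fixed. Put
\[
\delta=b-a,\qquad \gamma_{\rm c}=1-\frac{\delta}{1+2s}.
\]
For $m\asymp n^\gamma$, the regime in which two datasets improve the rate is $\delta>1$, $\gamma_{\rm c}<\gamma<1$ \citep{wu26}. For $\delta>1$ we write
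\[
J=\Big(\frac{n\sigma_\sr^2}{m\sigma_\tg^2}\Big)^{1/\delta}.
\]
The target is more informative on coordinates well below $J$, and the source on coordinates well above it. In the above regime, $J\to\infty$ and $J^{1+2s}=o(n)$.

\subsection{Minimax risk in all regimes}

\begin{corollary}\label{cor:all}
Assume \eqref{eq:power}, and let $\Theta=\Theta_0$ and $\lambda_\sr=1/\log m$. Then \eqref{eq:exact} holds for all $a,b>1$ and $s\ge b/2$, as $m,n\to\infty$ at arbitrary relative rates.
\end{corollary}

This includes the regimes in which, by \citet[Appendix C]{swm}, saturation keeps the deterministic equivalent of \eqref{eq:l2sp} from reaching even the minimax exponent. The proof is in Appendix~\ref{app:exact}.

\subsection{Scaling laws for the ridge estimator}

\begin{theorem}[Rate of the actual risk]\label{thm:rate}
Assume \eqref{eq:power} with $\delta>1$, let $m\asymp n^\gamma$ with $\gamma_{\rm c}\le\gamma\le1$, and let $\Theta=\Theta_h$. Set $K=\max\{J,(nh^2)^{1/(1+b)}\}$. If
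\[
m^{1-a}\lesssim\lambda_\sr\le\sigma_\sr^2/(2R^2)\qquad\text{and}\qquad\lambda\asymp nK^{-b},
\]
then
\[
\sup_{\Theta_h}\cR(\hb_\lambda)\asymp\cR^*\asymp \frac Kn\asymp n^{-(\delta-1+\gamma)/\delta}+h^{2/(1+b)}n^{-b/(1+b)}.
\]
\end{theorem}

For $h=0$, these penalties include those of \citet[Corollary 1]{swm}. The upper bound uses only $\|\beta_\sr\|\le R$ and $\|\beta_\tg-\beta_\sr\|\le h$, so it also covers their square-summable test signal. This confirms, in expectation, the rate that they anticipated for the actual risk. The proof is in Appendix~\ref{app:rate}.

To state the constants, let $\psi(q)=\pi q(1-q)/\sin(\pi q)$ for $0<q<1$.

\begin{theorem}[Exact constants]\label{thm:const}
Let $\Sigma_\sr=L^{-a}$, $\Sigma_\tg=L^{-b}$ and $\Theta=\Theta_0$. Suppose that $\delta>1$ and $m\asymp n^\gamma$ with $\gamma_{\rm c}<\gamma<1$. Then
\begin{equation}\label{eq:const}
\cR^*=(1+o(1))\,\frac{\pi/\delta}{\sin(\pi/\delta)}\Big(\frac{\sigma_\tg^2}{n}\Big)^{1-1/\delta}\Big(\frac{\sigma_\sr^2}{m}\Big)^{1/\delta},
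\end{equation}
and
\begin{equation}\label{eq:ratio}
\frac{1}{\cR^*}\inf_{\lambda_\sr,\lambda>0}\ \sup_{\Theta_0}\cR(\hb_\lambda)\ \longrightarrow\
C_{a,b}:=\frac{\psi(1/b)^{1-1/\delta}\,\psi((\delta-1)/b)^{1/\delta}}{\psi(1/\delta)}\in\Big(1,\frac4\pi\Big).
\end{equation}
The limit is attained by $\lambda_\sr=1/\log m$ and $\lambda=n(c_*J)^{-b}$, where $c_*^\delta=\psi((\delta-1)/b)/\psi(1/b)$.
\end{theorem}

The proof is in Appendix~\ref{app:const}. For $a=2$ and $b=6$, the values simulated by \citet{swm}, we get $C_{a,b}\approx1.02$. The bound $4/\pi$ is approached when $\delta=2$ and $b\to\infty$.

\subsection{Scaling laws for averaged ridge estimators}

The loss in \eqref{eq:ratio} comes from the shape of the ridge filter. Inverse-variance weighting gives the target data the weight $1/(1+(k/J)^\delta)$ on coordinate $k$. Ridge fine-tuning gives it the weight $1/(1+t(k/J)^b)$ for some $t>0$, which falls too abruptly because $b>\delta$. It turns out that the first filter is a mixture of filters of the second kind.

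This suggests the following procedure. Pretrain with $\lambda_\sr=1/\log m$, and hold out $n'=\lceil n/\log n\rceil$ target samples. On the remaining target samples, compute \eqref{eq:l2sp} for
\[
\lambda_j=e^{j/\log n}\log n,\qquad j=1,\dots,N,\qquad N=\lceil\log^2n\rceil.
\]
Let $\hb_{\rm av}$ minimize the held-out squared error over the convex hull of $\hb_{\lambda_1},\dots,\hb_{\lambda_N}$.

\begin{theorem}[Exact optimality without tuning]\label{thm:soup}
In the model of Theorem~\ref{thm:rate} with $\gamma<1$, we have $\sup_{\Theta_h}\cR(\hb_{\rm av})\asymp\cR^*$. In the model of Theorem~\ref{thm:const},
\[
\sup_{\Theta_0}\cR(\hb_{\rm av})=(1+o(1))\,\cR^*.
\]
\end{theorem}

The proof is in Appendix~\ref{app:soup}. Neither stage uses $a,b,s,R,h$, the noise levels or the eigenvectors, although the estimators competing in $\cR^*$ may use all of them.

\section{Conclusions}

A lightly regularized ridge checkpoint is as useful as the source data for every bounded ellipsoid, up to a factor $\pi^2+o(1)$ in risk, and up to $1+o(1)$ in the cases of Theorem~\ref{thm:exact} and Corollary~\ref{cor:all}. In the power-law regime where two datasets improve the rate, ridge fine-tuning is rate optimal. For exact power laws, averaging over its penalty removes the remaining constant.

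\textbf{Future directions.} The general rule \eqref{eq:ft} uses population information, and we remove this requirement only in the setting of Theorem~\ref{thm:soup}. We also do not know whether a nonlinear rule can remove the factor $\pi^2$ in all remaining cases. Unbounded classes, such as $2s<b$, are not covered here.

\subsection*{AI use statement}
This manuscript, including its proofs, was produced by an AI system.

\appendix
\section{Proof of Theorem \ref{thm:general}}\label{app:general}

We first bound the error of the checkpoint in all directions at once. We then prove the upper and lower bounds in \eqref{eq:main}.

\subsection{Error of the checkpoint}

Let $x$ have second moment $\Sigma$ and satisfy Assumption~\ref{asm}. For every bounded $G\succeq0$ and $p\in\{1,2\}$,
\begin{equation}\label{eq:jensen}
\E\frac{xx^\top}{(1+x^\top Gx)^p}\succeq\frac{\Sigma}{(1+\kappa\Tr(\Sigma G))^p}.
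\end{equation}
Indeed, writing $x^\top Gx$ as a sum of squared linear forms and applying Cauchy--Schwarz gives $\E[(x^\top v)^2x^\top Gx]\le\kappa\|v\|_\Sigma^2\Tr(\Sigma G)$. Now apply Jensen's inequality to $t\mapsto(1+t)^{-p}$ under the law of $x$ reweighted by $(x^\top v)^2/\|v\|_\Sigma^2$.

\begin{lemma}[Expected resolvent]\label{lem:res}
Let $X$ have $N$ i.i.d.\ rows distributed as $x$, and let $B\succeq\lambda I$ be deterministic and bounded, with $\lambda>0$. Then
\[
(B+N\Sigma)^{-1}\preceq\E(B+X^\top X)^{-1}\preceq(B+\mu_N(\Sigma/\lambda)\,\Sigma)^{-1}.
\]
\end{lemma}

\begin{proof}
Put $H=(B+X^\top X)^{-1}$ and $\bar H=(B+N\Sigma)^{-1}$. Expanding the product gives
\begin{equation}\label{eq:identity}
\E[(H-\bar H)(B+X^\top X)(H-\bar H)]=\E H-\bar H,
\end{equation}
which proves the first inequality.

For the second, let $C\succeq\lambda I$ and $0\le\Delta\le(1+\kappa\Tr(\Sigma C^{-1}))^{-1}$. The Sherman--Morrison formula, \eqref{eq:jensen} and the inequality $1-t\le(1+t)^{-1}$ give
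\begin{equation}\label{eq:step}
\E(C+xx^\top)^{-1}\preceq C^{-1}-\Delta C^{-1}\Sigma C^{-1}\preceq(C+\Delta\Sigma)^{-1}.
\end{equation}
Let $g(t)=\Tr[\Sigma(\lambda I+t\Sigma)^{-1}]$. Define $t_0=0$, $\Delta_j=(1+\kappa g(t_j))^{-1}$ and $t_{j+1}=t_j+\Delta_j$. For $j=0,\dots,N-1$ in turn, integrate out the row $x_{j+1}$ by applying \eqref{eq:step} with
\[
C=B+t_j\Sigma+\sum_{i>j+1}x_ix_i^\top\succeq\lambda I+t_j\Sigma.
\]
This yields $\E H\preceq(B+t_N\Sigma)^{-1}$.

It remains to bound $t_N$. Every eigenvalue $\xi$ of $\Sigma$ satisfies
\[
\frac{\lambda+t_{j+1}\xi}{\lambda+t_j\xi}\le1+\Delta_jg(t_j)\le1+\frac1\kappa,
\]
so $\kappa g(t_j)\le(\kappa+1)g(t_{j+1})$. As $g$ is nonincreasing,
\[
N=\sum_{j<N}\Delta_j(1+\kappa g(t_j))\le t_N+(\kappa+1)\int_0^{t_N}g(t)\,dt
=t_N+(\kappa+1)\log\det(I+t_N\Sigma/\lambda).
\]
Hence $t_N\ge\mu_N(\Sigma/\lambda)$.
\end{proof}

\begin{lemma}[Checkpoint error]\label{lem:ckpt}
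Let $\|\beta_\sr\|\le R$ and $\rho<1$. For every deterministic vector $w$ and Hilbert--Schmidt operator $W$,
\[
\E\|w+W(\hb_\sr-\beta_\sr)\|^2\le\frac{\|w\|^2}{1-\rho}+\sigma_\sr^2\Tr\big[W(\lambda_\sr I+\mu_\sr\Sigma_\sr)^{-1}W^\top\big].
\]
\end{lemma}

\begin{proof}
Drop the index $\sr$ and let $H=(X^\top X+\lambda I)^{-1}$. Then $\hb-\beta=-\lambda H\beta+HX^\top\eps$. Given $X$, the expected squared norm is
\[
\|w-\lambda WH\beta\|^2+\sigma^2\Tr[W(H-\lambda H^2)W^\top].
\]
By convexity, the first term is at most $\|w\|^2/(1-\rho)+(\lambda^2R^2/\rho)\Tr(WH^2W^\top)$. Since $\lambda^2R^2/\rho=\lambda\sigma^2$, the terms in $H^2$ cancel. Take expectations and apply Lemma~\ref{lem:res}.
\end{proof}

\subsection{Upper bound}

For any bounded $D$, completing the square and using the Woodbury identity gives
\begin{equation}\label{eq:var}
v^\top P(A,D^\top D)v=\min_w\big\{\|A^{1/2}(v-D^\top w)\|^2+\|w\|^2\big\},
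\end{equation}
with minimizer $w=(I+DAD^\top)^{-1}DAv$. Thus $P$ is increasing in its first argument, and by definition it is decreasing in the second. Also $P(tA,M)=tP(A,tM)$ for $t>0$. Therefore
\begin{equation}\label{eq:scale}
P(tA,M)\succeq tP(A,M),\qquad P(A,tM)\preceq t^{-1}P(A,M)\qquad(0<t\le1).
\end{equation}

\paragraph{Step 1: Reduction to a linear problem.} Set
\[
F=\Sigma_\tg^{1/2}T_\tg,\qquad
D=\begin{pmatrix}\sqrt m\,\Sigma_\sr^{1/2}T_\sr/\sigma_\sr\\ X_\tg T_\tg/\sigma_\tg\end{pmatrix},\qquad
Y=\begin{pmatrix}\sqrt m\,\Sigma_\sr^{1/2}\hb_\sr/\sigma_\sr\\ y_\tg/\sigma_\tg\end{pmatrix}.
\]
The objective in \eqref{eq:ft} is $\|DA^{1/2}v-Y\|^2+\|v\|^2$. Hence $\Sigma_\tg^{1/2}\hb_A=W_AY$, where $W_A=FAD^\top(I+DAD^\top)^{-1}$ is random only through $X_\tg$. Writing $W_A=(W_1,W_2)$ in blocks,
\[
\Sigma_\tg^{1/2}(\hb_A-\beta_\tg)=(W_AD-F)u+\frac{\sqrt m}{\sigma_\sr}W_1\Sigma_\sr^{1/2}(\hb_\sr-\beta_\sr)+\frac{W_2\eps_\tg}{\sigma_\tg}.
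\]
Condition on $X_\tg$. The last term is centered and independent of the others, and contributes $\|W_2\|_F^2$. Apply Lemma~\ref{lem:ckpt} to the first two terms, and use
\begin{equation}\label{eq:white}
\Sigma_\sr^{1/2}(\lambda_\sr I+\mu_\sr\Sigma_\sr)^{-1}\Sigma_\sr^{1/2}\preceq I/\mu_\sr.
\end{equation}
With $r(W,A):=\E[\|(F-WD)A^{1/2}\|_F^2+\|W\|_F^2]$, this gives
\begin{equation}\label{eq:reduce}
\cR(\hb_A)\le\max\{(1-\rho)^{-1},m/\mu_\sr\}\;r(W_A,uu^\top).
\end{equation}

\paragraph{Step 2: Choice of $A_*$.} Applying \eqref{eq:var} to each row of $F$,
\[
\hat\Phi(A):=\E\Tr[QP(A,D^\top D)]=r(W_A,A)=\min_{A'\in\cA}r(W_{A'},A).
\]
We have $\|W_{A'}\|_F\le\|F\|_F$ and $\E\|D\|_F^2=\Tr M<\infty$. So $r(W_{A'},A)$ is a constant plus $\Tr(AB)$, for a trace-class $B$ depending on $A'$. View the trace-class operators as the dual of the compact operators. Then $\cA$ is weak-$*$ compact, and $\hat\Phi$ is an infimum of weak-$*$ continuous affine functions. It therefore attains its maximum at some $A_*\in\cA$.

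For $\|u\|\le1$ and $0<t<1$, let $A_t=(1-t)A_*+tuu^\top\in\cA$. Then
\[
\hat\Phi(A_*)\ge\hat\Phi(A_t)=(1-t)\,r(W_{A_t},A_*)+t\,r(W_{A_t},uu^\top)\ge(1-t)\hat\Phi(A_*)+t\,r(W_{A_t},uu^\top).
\]
Thus $r(W_{A_t},uu^\top)\le\hat\Phi(A_*)$. As $t\to0$, we have $W_{A_t}\to W_{A_*}$ in Hilbert--Schmidt norm for each $X_\tg$. By Fatou's lemma, $r(W_{A_*},uu^\top)\le\hat\Phi(A_*)$.

\paragraph{Step 3: Removing the target design.} For $A\in\cA$, apply Lemma~\ref{lem:res} to the rows of $X_\tg T_\tg A^{1/2}/\sigma_\tg$, with $\lambda=1$ and $B=I+mA^{1/2}M_\sr A^{1/2}$. These rows satisfy Assumption~\ref{asm}. Their second moment is $A^{1/2}M_\tg A^{1/2}$, whose eigenvalues are at most those of $M_\tg$. Together with \eqref{eq:scale}, this gives
\[
\hat\Phi(A)\le\Tr[QP(A,mM_\sr+\mu_\tg M_\tg)]\le\frac n{\mu_\tg}\cL.
\]
Combining this with \eqref{eq:reduce} and Step 2 proves the upper bound.

For Remark~\ref{rem:robust}, replace $\Sigma_\sr^{1/2}$ by $\Lambda^{1/2}$ in $D$, in $Y$ and in the outer factors of \eqref{eq:white}. That inequality remains true because $\Lambda\preceq\Sigma_\sr$. Step 3 loses a factor $1/c$, by \eqref{eq:scale}.

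\subsection{Lower bound}

We use the van Trees inequality \citep{gill} in the following form. Let $v\in\mathbb R^k$ have a compactly supported $C^1$ density $q$ with finite Fisher information matrix $I_q$. Given $v$, let the data follow a linear model with Gaussian noise and Fisher information $\bar I$. Then, for a linear map $G$ and any estimator $\hat f$,
\[
\E\|\hat f-Gv\|^2\ge\Tr[G(I_q+\bar I)^{-1}G^\top].
\]
(The score $S$ of the joint density satisfies $\E[(\hat f-Gv)S^\top]=G$ and $\E SS^\top=I_q+\bar I$. Project $\hat f-Gv$ on the coordinates of $S$.)

Let $A\in\cA$ have finite rank, and take $u=A^{1/2}v$ with $v$ in the range of $A$. Then $G=FA^{1/2}$ and $\bar I=A^{1/2}MA^{1/2}$. Consequently, for $c\ge1$,
\begin{equation}\label{eq:vt}
v^\top Av\le1\ \text{a.s.}\quad\text{and}\quad I_q\preceq cI\qquad\Longrightarrow\qquad\cR^*\ge\Phi(A)/c.
\end{equation}
Since $\Phi$ is continuous in operator norm, spectral truncation shows that it is enough to treat finite-rank $A$ in the next two paragraphs.

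First, as in \citet{wu26}, we obtain $\cR^*\ge\cL/\pi^2$. Let the coordinates of $v$ in an eigenbasis of $A$ be independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $v^\top Av\le\Tr A\le1$ and $I_q=\pi^2I$.

Next, following the idea of \citet{pinsker}, we use a nearly Gaussian prior. Let $\cL_\eta=\sup\{\Phi(A):A\in\cA,\ \|A\|\le\eta\}$. We claim that
\begin{equation}\label{eq:flat}
\cR^*\ge(1-8\eta^{1/3})\cL_\eta.
\end{equation}
We may assume $t:=\eta^{1/3}<1/8$. Take $A\in\cA$ with $\|A\|\le\eta$, and set $A'=(1-2t)A$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,1-t]$ and to $0$ on $[1,\infty)$, with $|\chi'|\le2/t$. With $\varphi$ the standard Gaussian density, define
\[
q(v)=\chi(v^\top A'v)^2\varphi(v)/Z.
\]
Under $\varphi$, the variable $v^\top A'v$ has mean at most $1-2t$ and variance at most $2t^3$. Chebyshev's inequality gives $Z\ge1-2t$. The score of $q$ is $-v+4(\chi'/\chi)A'v$. So, for a unit vector $w$, the triangle inequality in $L^2(\varphi)$ gives
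\[
(w^\top I_qw)^{1/2}\le Z^{-1/2}(1+8\|A'w\|/t)\le(1+8t^2)/\sqrt{1-2t}.
\]
By \eqref{eq:vt} for $A'$ and \eqref{eq:scale},
\[
\cR^*\ge\frac{(1-2t)^2}{(1+8t^2)^2}\Phi(A)\ge(1-8t)\Phi(A),
\]
which proves \eqref{eq:flat}.

Finally, take any $A\in\cA$ and let $A_\eta$ be obtained by capping its eigenvalues at $\eta$. At most $1/\eta$ eigenvalues change. The identity
\[
P(A,M)-P(A_\eta,M)=(I+AM)^{-1}(A-A_\eta)(I+MA_\eta)^{-1}
\]
shows that this difference has rank at most $1/\eta$. By monotonicity, it lies between $0$ and $P(I,M)=(I+M)^{-1}$. Hence $\Phi(A)-\Phi(A_\eta)\le\omega/\eta$, and $\cL_\eta\ge\cL-\omega/\eta$. Taking $\eta=(\omega/\cL)^{3/4}$ in \eqref{eq:flat} completes the proof. \qed

\section{Proof of Theorem \ref{thm:exact} and Corollary \ref{cor:all}}\label{app:exact}

By \eqref{eq:universal} and \eqref{eq:mubound}, $\rho\to0$ and $\mu_\sr/m\to1$. The eigenvalues of $M_\tg$ are at most a constant times those of $\Sigma_\tg$, so $\mu_\tg/n\to1$ as well. Thus $\alpha\to1$. By \eqref{eq:main} and \eqref{eq:flat}, the conclusion \eqref{eq:exact} follows if either $\omega/\cL\to0$, or $\cL_\eta/\cL\to1$ for each fixed $\eta\in(0,1)$.

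In case (a), $n\cL\ge n\cR^*/\alpha\to\infty$ and $\omega\le\sigma_\tg^2/n$, so $\omega/\cL\to0$.

In case (b), $M_\tg\preceq C'M_\sr$, and therefore $\omega\lesssim1/(m+n)$. It suffices to consider subsequences along which $(m+n)\cL$ and $n/m$ converge in $[0,\infty]$. If the first limit is infinite, then $\omega/\cL\to0$. Suppose it is finite.

\emph{Case $n/m\to c<\infty$.} Put $M_c=M_\sr+cM_\tg$. Then $(1-o(1))mM_c\preceq M\preceq(1+o(1))mM_c$. The function
\[
f(x)=\sup\{\Tr[QP(A,M_c)]:A\succeq0,\ \Tr A\le x\}
\]
is positive and nondecreasing. By \eqref{eq:scale} and the scaling identity preceding it, $m\cL=(1+o(1))f(m)$ and $m\cL_\eta\ge(1-o(1))f(\eta m)$. The first relation shows that $f$ has a finite limit at infinity. Hence $\cL_\eta/\cL\to1$.

\emph{Case $n/m\to\infty$.} Let $\Pi$ project on $k$ eigenvectors of $Q$ with positive eigenvalues. Since $M/n\to Q/\sigma_\tg^2$, we get $n\Phi(\eta\Pi/k)\to k\sigma_\tg^2$. As $n\cL$ is bounded, $Q$ has finite rank, and we take $k$ to be that rank. Then $\cL\le k\omega\le k\sigma_\tg^2/n$, so again $\cL_\eta/\cL\to1$. This proves Theorem~\ref{thm:exact}.

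For Corollary~\ref{cor:all}, the case $\delta\ge0$ is covered by (b). In general, for $\Theta_0$, the operators $Q$ and $M$ are within constant factors, in the order $\preceq$, of $L^{-2s}$ and $nL^{-2s}+mL^{\delta-2s}$. Both $\omega$ and $\Phi(A)$ increase in $Q$ and decrease in $M$, so they are comparable to their diagonal versions. Take $A$ to be $1/K$ times the projection on coordinates $K<k\le2K$. For every integer $K\ge1$, we obtain
\begin{equation}\label{eq:band}
\cL\gtrsim\frac{K}{K^{1+2s}+n+mK^\delta},\qquad \omega\asymp\sup_k\frac1{k^{2s}+n+mk^\delta}.
\end{equation}
If $\delta<0$, the second relation gives $1/\omega\gtrsim n+m^{2s/(2s-\delta)}$. The first, with $K=\lceil\max\{n^{1/(1+2s)},m^{1/(1+2s-\delta)}\}\rceil$, gives $1/\cL\lesssim n^{2s/(1+2s)}+m^{2s/(1+2s-\delta)}$. Hence $\omega/\cL\to0$. \qed

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

The relevant target penalties tend to infinity. We first show that, for such penalties, the sample resolvent can be replaced by the population one with a small relative error.

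\begin{lemma}[Linearization]\label{lem:lin}
Let $X$ have $n$ i.i.d.\ rows with second moment $\Sigma$ that satisfy Assumption~\ref{asm}. Put $H=(X^\top X+\lambda I)^{-1}$ and $\bar H=(n\Sigma+\lambda I)^{-1}$, and suppose $\zeta:=(\kappa+1)\Tr\Sigma/\lambda\le1$. Then, for every $v$,
\[
\text{\rm(i)}\ \ \E\|X(H-\bar H)v\|^2\le\zeta n\|\bar Hv\|_\Sigma^2,\qquad
\text{\rm(ii)}\ \ \E\|(H-\bar H)v\|_\Sigma^2\le17\sqrt\zeta\,\|\bar Hv\|_\Sigma^2.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:res} and \eqref{eq:mubound}, with $\mu=n/(1+\zeta)$,
\begin{equation}\label{eq:E}
0\preceq E:=\E H-\bar H\preceq(n-\mu)\Sigma(\mu\Sigma+\lambda I)^{-1}\bar H\preceq\zeta n\bar H\Sigma\bar H.
\end{equation}
Together with \eqref{eq:identity}, this proves (i).

For (ii), add an independent row $x$, and denote the resulting objects by $X_+,H_+,\bar H_+$. We have $x^\top H_+v=x^\top Hv/(1+x^\top Hx)$ and $\kappa\Tr(\Sigma H)\le\zeta$. Using \eqref{eq:jensen}, exchangeability and (i) for $n+1$ rows,
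\[
\frac{\E\|Hv\|_\Sigma^2}{(1+\zeta)^2}\le\E(x^\top H_+v)^2=\frac{\E\|X_+H_+v\|^2}{n+1}
\le(1+\sqrt\zeta)^2\|\bar H_+v\|_\Sigma^2\le(1+\sqrt\zeta)^2\|\bar Hv\|_\Sigma^2.
\]
Cauchy--Schwarz for the form $E$, \eqref{eq:E} and $\|n\Sigma\bar H\|\le1$ give $|(\Sigma\bar Hv)^\top Ev|\le\zeta\|\bar Hv\|_\Sigma^2$. Therefore
\begin{align*}
\E\|(H-\bar H)v\|_\Sigma^2&=\E\|Hv\|_\Sigma^2-\|\bar Hv\|_\Sigma^2-2(\Sigma\bar Hv)^\top Ev\\
&\le\big[(1+\zeta)^2(1+\sqrt\zeta)^2-1+2\zeta\big]\|\bar Hv\|_\Sigma^2.
\end{align*}
The bracket is at most $17\sqrt\zeta$ for $\zeta\le1$.
\end{proof}

From now on $X,\eps,\Sigma,H,\bar H$ refer to the target, and $e=\hb_\sr-\beta_\tg$. The fine-tuning error and its linearization are
\[
\hb_\lambda-\beta_\tg=\lambda He+HX^\top\eps,\qquad \ell_\lambda:=\lambda\bar He+\bar HX^\top\eps.
\]
The cross terms vanish in expectation. With $\tau=\lambda/n$ and $C_\lambda=\tau^2\Sigma(\Sigma+\tau I)^{-2}$, we get
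\begin{equation}\label{eq:ell}
\E\|\ell_\lambda\|_\Sigma^2=\E\|e\|_{C_\lambda}^2+\frac{\sigma_\tg^2}n\Tr[\Sigma^2(\Sigma+\tau I)^{-2}].
\end{equation}
Apply Lemma~\ref{lem:lin}(ii) conditionally on $e$, and sum Lemma~\ref{lem:lin}(i) over the columns of $\Sigma^{1/2}$. This gives
\begin{equation}\label{eq:lin}
\E\|\hb_\lambda-\beta_\tg-\ell_\lambda\|_\Sigma^2\le17\sqrt\zeta\;\E\|\ell_\lambda\|_\Sigma^2.
\end{equation}
So, if $\lambda\to\infty$, then $\cR(\hb_\lambda)=(1+o(1))\E\|\ell_\lambda\|_\Sigma^2$, uniformly in the coefficients and in $\lambda_\sr$.

\paragraph{Upper bound.} We have $1\lesssim J\lesssim n^{1/(1+2s)}$. Since $2s\ge b$ and $h\le R$, this gives $1\lesssim K\lesssim n^{1/(1+b)}$, and hence $n^{1/(1+b)}\lesssim\lambda\lesssim n$. It is thus enough to bound \eqref{eq:ell}.

As $\tau\asymp K^{-b}$, the second term of \eqref{eq:ell} is $O(K/n)$. For the first, monotonicity of the inverse and \eqref{eq:power} give
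\[
C_\lambda\preceq\tau I-\tau^2(\Sigma+\tau I)^{-1}\preceq C'\diag\big(\min\{K^{-b},k^{-b}\}\big)_{k\ge1}.
\]
By \eqref{eq:mu}, \eqref{eq:logdet} and $\lambda_\sr\gtrsim m^{1-a}$, we have $1\lesssim\mu_\sr/m+(\mu_\sr/m)^{1/a}$, so $\mu_\sr\gtrsim m$. Lemma~\ref{lem:ckpt}, with $W=C_\lambda^{1/2}$ and $w=W(\beta_\sr-\beta_\tg)$, now yields
\[
\E\|e\|_{C_\lambda}^2\lesssim h^2K^{-b}+\frac1m\sum_kk^a\min\{K^{-b},k^{-b}\}
\lesssim h^2K^{-b}+\frac{K^{1-\delta}}m\lesssim\frac Kn.
\]

\paragraph{Lower bound.} Apply Theorem~\ref{thm:general} to the subclass $u_2=0$. Then \eqref{eq:band}, at the integer $\lceil J\rceil$, gives $\cR^*\gtrsim J/n$. If $K>J$, apply it to the subclass $u_1=0$, for which $T_\sr=0$ and $T_\tg=hI$. Take $A$ to be $1/\lceil K\rceil$ times the projection on the first $\lceil K\rceil$ coordinates. Since $K^{1+b}=nh^2$,
\[
\cR^*\gtrsim\sum_{k\le\lceil K\rceil}\frac1{Kk^b/h^2+n}\gtrsim\frac Kn.
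\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:const}}\label{app:const}

Write $U=\sigma_\tg^2J/n$ and $\lambda_0=nJ^{-b}$. In this regime, $\lambda_0\asymp mJ^{-a}\to\infty$ and $U=o(J^{-2s})$.

\paragraph{Step 1: The minimax constant.} By Corollary~\ref{cor:all}, it suffices to evaluate $\cL$. The operators are diagonal, with $Q_{kk}=R^2k^{-2s}$ and $M_{kk}=Q_{kk}\,n(1+(k/J)^\delta)/\sigma_\tg^2$. Thus
\[
\cL\le\Tr[Q(I+M)^{-1}]\le\frac{\sigma_\tg^2}n\sum_{k\ge1}\frac1{1+(k/J)^\delta}\le U\mathcal I_*,
\qquad \mathcal I_*:=\int_0^\infty\frac{dx}{1+x^\delta}=\frac{\pi/\delta}{\sin(\pi/\delta)}.
\]
Conversely, fix $x_0>0$, let $K=\lfloor x_0J\rfloor$, and let $A$ be $1/K$ times the projection on the first $K$ coordinates. Since $K^{1+2s}=o(n)$,
\[
\Phi(A)=\sum_{k\le K}\frac1{Kk^{2s}/R^2+n(1+(k/J)^\delta)/\sigma_\tg^2}=(1+o(1))\,U\int_0^{x_0}\frac{dx}{1+x^\delta}.
\]
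Letting $x_0\to\infty$ gives $\cR^*=(1+o(1))U\mathcal I_*$, which is \eqref{eq:const}.

\paragraph{Step 2: Upper bound for mixtures of penalties.} For a probability measure $\nu$ on $(0,\infty)$, define
\[
\phi_\nu(x)=\int\frac{\nu(dt)}{1+tx^b},\qquad f_\nu(x)=\phi_\nu(x)^2+(1-\phi_\nu(x))^2x^{-\delta},\qquad \mathcal I(\nu)=\int_0^\infty f_\nu(x)\,dx.
\]
Completing the square gives
\begin{equation}\label{eq:square}
f_\nu(x)=\frac1{1+x^\delta}+(1+x^{-\delta})\Big(\phi_\nu(x)-\frac1{1+x^\delta}\Big)^2.
\end{equation}
Let $\lambda_\sr=1/\log m$, and let $\nu_n\to\nu$ weakly, with all supports in a fixed compact subset of $(0,\infty)$. We claim that
\begin{equation}\label{eq:mix}
\sup_{\Theta_0}\cR\Big(\int\hb_{t\lambda_0}\,\nu_n(dt)\Big)\le(\mathcal I(\nu)+o(1))\,U.
\end{equation}
Put $\phi=\phi_{\nu_n}$ and $\ell=\int\ell_{t\lambda_0}\nu_n(dt)$. Coordinate $k$ of $\ell$ is
\[
(1-\phi(k/J))\,e_k+\phi(k/J)\,k^b(X^\top\eps)_k/n,
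\]
where $e_k$ is coordinate $k$ of the checkpoint error. Therefore
\begin{equation}\label{eq:coord}
\E\|\ell\|_\Sigma^2=\sum_kk^{-b}(1-\phi(k/J))^2\,\E e_k^2+\frac{\sigma_\tg^2}n\sum_k\phi(k/J)^2.
\end{equation}
Lemma~\ref{lem:ckpt} gives $\E e_k^2\le\sigma_\sr^2k^a/\mu_\sr$. Also $\sigma_\sr^2k^{-\delta}/m=(\sigma_\tg^2/n)(k/J)^{-\delta}$. Hence
\[
\E\|\ell\|_\Sigma^2\le\frac m{\mu_\sr}\,\frac UJ\sum_kf_{\nu_n}(k/J).
\]
The functions $f_{\nu_n}$ converge to $f_\nu$ locally uniformly on $(0,\infty)$. They are bounded by $C\min\{1,x^{-\delta}\}$, where $C$ depends only on the compact set. By dominated convergence, the right side is $(\mathcal I(\nu)+o(1))U$. The same bound for point masses gives $\E\|\ell_{t\lambda_0}\|_\Sigma^2=O(U)$ uniformly on the compact set. By \eqref{eq:lin} and Minkowski's inequality, the averaged linearization error has mean square $o(U)$. This proves \eqref{eq:mix}.

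\paragraph{Step 3: The best single penalty.} Let $\mathcal I_1(t)$ be the value of $\mathcal I$ at the point mass at $t$. The substitution $y=x^b$ and the beta integral $B(q,2-q)=\psi(q)/q$ give
\[
\int_0^\infty\frac{dx}{(1+x^b)^2}=\psi(1/b),\qquad
\int_0^\infty\frac{x^{2b-\delta}\,dx}{(1+x^b)^2}=\frac{\psi((\delta-1)/b)}{\delta-1}.
\]
Thus
\[
\mathcal I_1(c^{-b})=c\,\psi(1/b)+\frac{c^{1-\delta}}{\delta-1}\psi((\delta-1)/b).
\]
The minimum is at $c=c_*$ and equals $\frac\delta{\delta-1}c_*\psi(1/b)$. Since $\mathcal I_*=\frac\delta{\delta-1}\psi(1/\delta)$, this is $C_{a,b}\mathcal I_*$. With \eqref{eq:mix}, we get the upper bound in \eqref{eq:ratio} for the stated penalties.

Since $b\ne\delta$, \eqref{eq:square} shows that $C_{a,b}>1$. The elementary inequalities $\pi q(1-q)<\sin(\pi q)\le4q(1-q)$ give $\pi/4\le\psi<1$, so $C_{a,b}<4/\pi$.

\paragraph{Step 4: No pair of penalties does better.} Take arbitrary sequences $\lambda=t\lambda_0$ and $\lambda_\sr=t'mJ^{-a}$. Pass to a subsequence along which $t\to t_\infty$ and $t'\to t'_\infty$ in $[0,\infty]$. We use two facts, valid for either task. First, the noise covariance $HX^\top XH$ decreases in the penalty. Second, Lemma~\ref{lem:lin}(i) implies
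\begin{equation}\label{eq:noise}
\E\|XHv\|^2\ge(1-\sqrt\zeta)^2\,n\|\bar Hv\|_\Sigma^2.
\end{equation}

\emph{Case $t_\infty=0$.} Fix $c>0$. Eventually, the risk is at least the target noise term at the larger penalty $c^{-b}\lambda_0$. By \eqref{eq:noise}, this is at least $(1-o(1))c\,\psi(1/b)U$. As $c$ is arbitrary, $\cR(\hb_\lambda)/U\to\infty$.

In the remaining cases $\lambda\to\infty$. The risk is then $1+o(1)$ times \eqref{eq:coord}, with $\phi(x)=1/(1+tx^b)$.

\emph{Case $t_\infty>0$, $t'_\infty>0$.} Let $k=\lceil J\rceil$, and take the signal whose only nonzero coordinate is $\beta_k=Rk^{b/2-s}$. The first inequality of Lemma~\ref{lem:res} gives
\[
|\E e_k|\ge\frac{\lambda_\sr}{\lambda_\sr+mk^{-a}}\,\beta_k\gtrsim J^{b/2-s}.
\]
Also $1-\phi(k/J)\gtrsim1$. The risk at this signal is thus $\gtrsim J^{-2s}$, and its ratio to $U$ diverges.

\emph{Case $t_\infty>0$, $t'_\infty=0$.} Let $\lambda'=\max\{\lambda_\sr,(mJ^{-a})^{1/2}\}$. Then $\lambda'\to\infty$ and $\lambda'=o(mJ^{-a})$. Apply monotonicity and \eqref{eq:noise} to the source, at the penalty $\lambda'$. For fixed $x_0$, uniformly in $k\le x_0J$,
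\[
\E e_k^2\ge(1-o(1))\frac{\sigma_\sr^2mk^{-a}}{(mk^{-a}+\lambda')^2}=(1-o(1))\frac{\sigma_\sr^2k^a}m.
\]
Insert this in \eqref{eq:coord}, apply Fatou's lemma to the Riemann sums, and let $x_0\to\infty$. We obtain $\liminf\cR(\hb_\lambda)/U\ge\mathcal I_1(t_\infty)\ge C_{a,b}\mathcal I_*$, where $\mathcal I_1(\infty)=\int_0^\infty x^{-\delta}dx=\infty$. This proves \eqref{eq:ratio}. \qed

\section{Proof of Theorem \ref{thm:soup}}\label{app:soup}

\paragraph{Step 1: Cost of learning the weights.} The following is a standard argument for convex aggregation, a problem studied by \citet{tsybakov}. We give it in full because only four moments are available.

Fix a deterministic probability vector $w$ and let $\hb_w=\sum_jw_j\hb_{\lambda_j}$. Condition on everything except the held-out sample $(X',\eps')$. Put
\[
\hat\Sigma=X'^\top X'/n',\qquad r=\beta_\tg-\hb_w,\qquad d=\hb_{\rm av}-\hb_w,\qquad g=(\hat\Sigma-\Sigma)r+X'^\top\eps'/n'.
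\]
First-order optimality of $\hb_{\rm av}$ gives $d^\top\hat\Sigma d\le r^\top\Sigma d+g^\top d$. Hence
\[
\|\hb_{\rm av}-\beta_\tg\|_\Sigma^2-\|r\|_\Sigma^2=\|d\|_\Sigma^2-2r^\top\Sigma d\le\|d\|_\Sigma^2-2d^\top\hat\Sigma d+2g^\top d.
\]
Let $(v_i)$ be a $\Sigma$-orthonormal basis of the span of the $\hb_{\lambda_j}$. It has at most $N$ elements. If $\hat\Sigma\succeq\frac34\Sigma$ on this span, the right side is at most
\[
2g^\top d-\tfrac12\|d\|_\Sigma^2\le2\sum_i(g^\top v_i)^2,
\]
and the last sum, with its factor $2$, has expectation at most $2N(\kappa\|r\|_\Sigma^2+\sigma_\tg^2)/n'$.

Each entry $v_i^\top\hat\Sigma v_j$ has variance at most $\kappa/n'$. By Markov's inequality for the squared Frobenius norm, the complementary event has probability at most $16\kappa N^2/n'$. On that event, convexity bounds the loss by $\sum_j\|\hb_{\lambda_j}-\beta_\tg\|_\Sigma^2$.

Since $\lambda_j\ge\log n$, \eqref{eq:ell}, \eqref{eq:lin} and Lemma~\ref{lem:ckpt} give
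\[
\cR(\hb_{\lambda_j})\lesssim\E\|e\|_\Sigma^2+\Tr\Sigma/\lambda_j\lesssim h^2+m^{-1}\sum_kk^{-\delta}+1=O(1).
\]
Removing the conditioning, we conclude that, uniformly over $\Theta_h$ and $w$,
\begin{equation}\label{eq:oracle}
\cR(\hb_{\rm av})\le(1+o(1))\,\cR(\hb_w)+O(n^{-1}\log^7n).
\end{equation}
For $\gamma<1$, $J$ grows polynomially, so the last term is $o(\cR^*)$. Training on $n-n'$ samples changes $J$, $K$, $U$ and $\lambda_0$ by factors $1+o(1)$. The grid contains a penalty of order $nK^{-b}$, so Theorem~\ref{thm:rate} and \eqref{eq:oracle} prove the first claim.

\paragraph{Step 2: An optimal mixture.} Let $\theta=\delta/b\in(0,1)$. The function $y\mapsto(1+y^\theta)^{-1}$ is analytic off $(-\infty,0]$, is bounded near $0$, and vanishes at infinity. Cauchy's formula on a keyhole contour gives the classical identity
\[
\frac1{1+y^\theta}=\int_0^\infty\frac{\nu_*(dt)}{1+ty},\qquad
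\nu_*(dt)=\frac{\sin(\pi\theta)}\pi\,\frac{t^{\theta-1}\,dt}{1+2t^\theta\cos(\pi\theta)+t^{2\theta}}.
\]
Letting $y\downarrow0$ shows that $\nu_*$ is a probability measure. It is the distribution associated with \citet{lamperti}. Taking $y=x^b$ gives $\phi_{\nu_*}(x)=1/(1+x^\delta)$. By \eqref{eq:square}, $\mathcal I(\nu_*)=\mathcal I_*$.

Let $\nu$ be $\nu_*$ conditioned on a compact interval in $(0,\infty)$ of mass $p$. Then $\phi_\nu\le\phi_{\nu_*}/p$ and $1-\phi_\nu\le(1-\phi_{\nu_*})/p$, so $\mathcal I(\nu)\le\mathcal I_*/p^2$. The points $\lambda_j/\lambda_0$ eventually extend beyond both ends of this interval, and their consecutive ratios tend to one. Rounding $\nu$ to these points gives measures $\nu_n\to\nu$ with supports in a fixed compact set. By \eqref{eq:mix} and \eqref{eq:oracle},
\[
\limsup_{n\to\infty}\ \sup_{\Theta_0}\frac{\cR(\hb_{\rm av})}{U}\le\frac{\mathcal I_*}{p^2}.
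\]
Letting $p\to1$ and using \eqref{eq:const} proves the second claim. \qed

\end{document}
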